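# Lower Bounds on the Size of the Truncation Set for a Posteriori Error Bounds, with Sharp Exponents for Queues in Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a Lyapunov function, the regenerative bound of Glynn and Zheng (2025) certifies a truncation approximation to the stationary distribution of a Markov chain. This paper asks how many states must be retained before such a bound is informative. We show that, up to a factor of the chain's Poincaré constant, the regenerative bound requires the discarded states to carry less stationary mass than the regeneration state alone, whichever Lyapunov function is used.

For $d\to\infty$ M/M/1 queues in series with a common fixed load, this yields exact exponents. The approximation is accurate with $N=e^{(H+o(1))d}$ states, where $H$ is the entropy of one queue. The regenerative bound needs $N^{c+o(1)}$ states, for an explicit $c\in(1,e)$ that tends to $e$ in light traffic. With unequal loads the gap can be superpolynomial.

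For equal loads we also consider all deterministic methods that use only the drift condition and the rows they read. We find their optimal exponent, over all Lyapunov functions, in terms of the size of the set on which the drift may fail. If the Lyapunov function is quadratic, every such method needs $e^{\Omega(d^2)}$ states, and the regenerative bound attains this order.

## 1. Introduction

Let $X=(X_n:n\ge0)$ be a Markov chain on a countable set $S$ with transition matrix $P$. Suppose that it is irreducible and positive recurrent, with stationary distribution $\pi$. A truncation algorithm approximates $\pi$ from the rows of $P$ indexed by a finite set $A$, at a cost governed by $|A|$. When the answer must carry a rigorous guarantee, $A$ has to be large enough to make the error bound small. This may take many more states than making the error small.

Convergence of truncations as $A\nearrow S$ was studied by Seneta (1967) and Wolf (1980), and a priori error bounds were given by Tweedie (1998). A posteriori bounds have been built from the mixture representation of Courtois and Semal (1984), as in Dayar et al. (2011) and Infanger and Glynn (2022), and from linear programming, as in Kuntz et al. (2019). Kuntz et al. (2021) survey the area. Infanger and Glynn use cycles between visits to the finite set $K$ on which a drift condition may fail. Glynn and Zheng (2025) use cycles between visits to a single state $z\in K$, and they find the two bounds comparable on two one-dimensional models. We are not aware of earlier lower bounds on the size of $A$ that such guarantees require.

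To explain our approach, write $P_x$ and $E_x$ for probability and expectation given $X_0=x$. Put $\tau(K)=\inf\{n\ge1:X_n\in K\}$ and $T=\inf\{n\ge0:X_n\notin A\}$. For nonempty $K\subseteq A$, the standard cycle formula is

$$\pi(\cdot)=\sum_{w\in K}\pi(w)\,E_w\sum_{j<\tau(K)}\mathbf 1\{X_j\in\cdot\}.\tag{1}$$

Truncation discards the part of each cycle from time $T$ onward. The discarded mass is

$$\varepsilon(K,A)=\sum_{w\in K}\pi(w)E_w(\tau(K)-T)^+=1-\sum_{w\in K}\pi(w)E_w(\tau(K)\wedge T).\tag{2}$$

Up to a factor of the Poincaré constant, $\varepsilon(K,A)$ passes from near 1 to near 0 when $\pi(A^c)$ falls below $\pi(K)$. The regenerative bound is limited by $\varepsilon(\{z\},A)$, however large $K$ is; see Theorem 1. Every deterministic method that knows only the drift condition and the rows it reads is limited by $\varepsilon(K,A)$; see Theorem 2. Theorem 3 is a converse.

For $d$ equally loaded queues in series, these results match at the exponential scale. If $|K|\le e^{kd}$, the best such method, with the best Lyapunov function, needs $e^{(\psi(k)+o(1))d}$ states, for an explicit decreasing function $\psi$. The regenerative bound needs at least $e^{(\psi(0)+o(1))d}$ for every $K$. Its exponent is therefore optimal when $K$ is subexponential, and larger $K$ permits an improvement of exactly $\psi(0)-\psi(k)$; see Theorem 4. The matching upper bounds use exact mean hitting times as Lyapunov functions. These are rarely known, and their role is to show that the lower bounds cannot be raised. Theorem 5 gives a superpolynomial gap for unequal loads, and Theorem 6 finds the size of the smallest $K$ that a quadratic Lyapunov function can have.

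Several ingredients are classical. Estimating hitting probabilities through Dirichlet forms is standard potential theory; see Aldous and Fill (2002) and Gaudillière and Landim (2014). The relation between the size of a set and its tail mass is that of fixed-length source coding; see Csiszár and Körner (2011). Linear constraints on quadratic Lyapunov functions for networks appear in Kumar and Meyn (1995), and Humes et al. (1997) study the associated performance bounds in heavy traffic. That regenerative cycles are long in large networks is folklore in simulation.

Section 2 develops the bounds for general chains. Section 3 applies them to queues in series.

## 2. The Lower Bounds

Throughout this section, $A$ is a finite proper subset of $S$, and $\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|$. Inner products, variances and $\|\cdot\|_2$ refer to $L^2(\pi)$. The Dirichlet form and the *Poincaré constant* are

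$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac12\sum_{x,y}\pi(x)P(x,y)(f(y)-f(x))^2,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},$$

where the infimum is over bounded nonconstant $f$. Note that $\gamma\le2$. We do not assume reversibility. The time reversal $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$ has the same $\pi$, $\mathcal E$ and $\gamma$.

**Proposition 1.** *If $\gamma>0$ and $\emptyset\ne K\subseteq A$, then*

$$1-\sqrt{\frac{\pi(K)}{\gamma\,\pi(A^c)}}\ \le\ \varepsilon(K,A)\ \le\ \sqrt{\frac{\pi(A^c)}{\gamma\,\pi(K)}}.$$

*Proof.* Let $\varphi(x)$ be the probability that the reversed chain, started at $x$, hits $A^c$ before $K$. Thus $\varphi=0$ on $K$ and $\varphi=1$ on $A^c$. Reversing each path from $x$ to $K$ gives

$$\pi(x)(1-\varphi(x))=\sum_{w\in K}\pi(w)E_w\sum_{j<\tau(K)\wedge T}\mathbf 1\{X_j=x\}.$$

Summing over $x$ shows that $\pi\varphi=\varepsilon$, where $\varepsilon=\varepsilon(K,A)$.

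Since $(I-P^*)\varphi=0$ on $A\setminus K$, we have

$$\mathcal E(\varphi)=\sum_{x\notin A}\pi(x)(1-P^*\varphi(x))\le\pi(A^c).$$

The same calculation for $1-\varphi$ gives $\mathcal E(\varphi)\le\pi(K)$. On the other hand,

$$\mathcal E(\varphi)\ge\gamma\operatorname{Var}\varphi\ge\gamma\left[\pi(K)\varepsilon^2+\pi(A^c)(1-\varepsilon)^2\right].$$

Both inequalities follow. ∎

We use the drift condition of Glynn and Zheng with reward $r\equiv1$, which is the case relevant to total variation.

**Assumption 1.** *The set $K$ is finite and nonempty, and $g:K^c\to[0,\infty)$ satisfies*

$$\sum_{y\notin K}P(x,y)g(y)\le g(x)-1,\qquad x\notin K.\tag{3}$$

*The left side is also finite for $x\in K$.*

We call $(K,g)$ a *Lyapunov pair*. It is standard that (3) implies $g(x)\ge g_K(x):=E_x\tau(K)$ for $x\notin K$; see Infanger and Glynn (2022, Proposition 3.3). The pair $(K,g_K)$ is itself a Lyapunov pair. By Foster's criterion, any irreducible matrix with a Lyapunov pair is positive recurrent.

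We now recall the regenerative bound. For $x\in A$, put

$$t(x)=E_xT,\qquad \pi^x(\cdot)=\frac1{t(x)}E_x\sum_{j<T}\mathbf 1\{X_j\in\cdot\}.$$

Fix $z\in K\subseteq A$ and write $\tau(z)=\tau(\{z\})$. Splitting the path at its visits to $z$ shows that $\pi^z$ is the approximation of Glynn and Zheng. Define

$$v(x)=E_x\big[\tau(z)\wedge T+g(X_T)\mathbf 1\{T<\tau(z)\}\big],$$

along with $\beta=P_z(\tau(z)<T)$ and $\delta=\min_{x\in K\setminus\{z\}}P_x(\tau(z)<T)$. Their lower and upper bounds on $E_z\tau(z)$ are

$$\kappa_-=E_z(\tau(z)\wedge T),\qquad \kappa_+=v(z)+\frac{1-\beta}{\delta}\max_{x\in K\setminus\{z\}}v(x).\tag{4}$$

The last term is absent if $K=\{z\}$, and we set $\kappa_+=\infty$ if $\delta=0$. We have evaluated the exit terms exactly, which is the most favorable choice. We have also included in $v(z)$ a direct jump from $z$ to $A^c$, which their printed formula omits. In our normalization, their Theorem 2 reads

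$$\|\pi-\pi^z\|\le R:=\frac{\kappa_+}{\kappa_-}-\frac{\kappa_-}{\kappa_+}.$$

Put $\varepsilon=\varepsilon(\{z\},A)$. By (2), $\kappa_-=(1-\varepsilon)/\pi(z)$, while $\kappa_+\ge E_z\tau(z)=1/\pi(z)$. Hence

$$R\ge\frac1{1-\varepsilon}-(1-\varepsilon).$$

Equality holds when $K=\{z\}$ and $g=g_K$, because then $v(z)=E_z\tau(z)$. The right side is at most $3\varepsilon$ for $\varepsilon\le1/2$. Proposition 1 now gives our first theorem.

**Theorem 1.** *Suppose that $\gamma>0$. For every Lyapunov pair with $z\in K\subseteq A$,*

$$R\ge\sqrt{\frac{\gamma\,\pi(A^c)}{\pi(z)}}-1.$$

*If $K=\{z\}$, $g=g_K$ and $4\pi(A^c)\le\gamma\pi(z)$, then $R\le3\sqrt{\pi(A^c)/(\gamma\pi(z))}$.*

**Remark 1.** The lower bound uses only $\kappa_+\ge E_z\tau(z)$, so no refinement of the upper estimate in (4) can avoid it. Expectations are affected in the same way. For a reward $r\ge0$, the regenerative upper bound on $\pi r$ divides an upper bound on the mean cycle reward by $\kappa_-$. It is therefore at least $\pi r\cdot\sqrt{\gamma\pi(A^c)/\pi(z)}$.

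We next allow arbitrary methods. A *certified method* is a deterministic procedure that is given $(K,g)$, reads finitely many rows of the transition matrix, possibly adaptively, and returns $\hat\pi$ and $\Delta$. It must satisfy $\|\hat\pi-\pi\|\le\Delta$ whenever it is run on an irreducible matrix for which $(K,g)$ is a Lyapunov pair.

Let $\mathcal P(A)$ be the set of such matrices $P'$ that agree with $P$ in the rows indexed by $A$. Writing $\pi'$ for the stationary distribution of $P'$, put

$$D(A)=\sup_{P'\in\mathcal P(A)}\|\pi'-\pi\|.$$

This quantity is nonincreasing in $A$. A method that reads the rows in $A$ when run on $P$ returns the same output on every $P'\in\mathcal P(A)$. Its error bound must therefore satisfy $\Delta\ge D(A)/2$.

Suppose first that some $y\in K$ lies outside $A$. For $0<\zeta<1$, replace row $y$ by $\zeta P(y,\cdot)+(1-\zeta)\mathbf 1_y$, where $\mathbf 1_y$ is the point mass at $y$. The new matrix lies in $\mathcal P(A)$. Its stationary distribution is obtained by multiplying $\pi(y)$ by $1/\zeta$ and normalizing. Letting $\zeta\downarrow0$ gives $D(A)\ge1-\pi(y)$.

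Suppose instead that $K\subseteq A$. For $y\notin K$, let $\lambda_y$ be the law of $X_{\tau(K)}$ under $P_y$. Define $P^\zeta$ by keeping the rows in $A$ and setting

$$P^\zeta(y,\cdot)=\zeta P(y,\cdot)+(1-\zeta)\left[\Big(1-\frac1{g_K(y)}\Big)\mathbf 1_y+\frac{\lambda_y}{g_K(y)}\right],\qquad y\notin A.$$

This matrix is irreducible because $P^\zeta\ge\zeta P$. The bracketed row satisfies (3), since $g\ge g_K\ge1$ implies $(1-1/g_K(y))g(y)\le g(y)-1$. Thus $P^\zeta\in\mathcal P(A)$. The same argument applies with $g=g_K$, so mean return times to $K$ are no larger under $P^\zeta$ than under $P$.

For $w\in K$, extend $y\mapsto\lambda_y(w)$ to $K$ by $\mathbf 1\{y=w\}$. This bounded function is harmonic on $K^c$ for both matrices. They therefore have the same hitting distributions on $K$, and they induce the same chain on $K$. It follows that the stationary distribution $\pi_\zeta$ of $P^\zeta$ equals $c\pi$ on $K$ for some constant $c$. Taking total masses in (1) and comparing mean return times shows that $c\ge1$.

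For $y\notin A$, let

$$\mu(y)=\sum_{w\in K}\pi(w)P_w(T<\tau(K),\,X_T=y).$$

The probabilities in this sum are the same under $P^\zeta$. Once that chain arrives at $y$, it stays there for a mean time of at least $(\zeta+1/g_K(y))^{-1}$. By (1), monotone convergence and (2),

$$\pi_\zeta(A^c)\ge\sum_{y\notin A}\frac{\mu(y)}{\zeta+1/g_K(y)}\ \longrightarrow\ \sum_{y\notin A}\mu(y)g_K(y)=\varepsilon(K,A)\qquad(\zeta\downarrow0).$$

We have proved the following.

**Theorem 2.** *Let $(K,g)$ be a Lyapunov pair. A certified method that reads only rows in $A$ reports $\Delta\ge D(A)/2$. Moreover:*

*(a) if $y\in K\setminus A$, then $D(A)\ge1-\pi(y)$;*

*(b) if $K\subseteq A$, then $D(A)\ge\varepsilon(K,A)-\pi(A^c)$.*

**Remark 2.** The matrices $P^\zeta$ do not depend on $g$, so the theorem holds even for a method that is given every Lyapunov function for $K$. They do use direct jumps into $K$, as Assumption 1 allows. Part (b) therefore says nothing about methods that also know the transition graph outside $A$. Monte Carlo confidence intervals are likewise outside the theorem's scope.

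For the converse we use a variant of the Courtois–Semal bound, close to the minorization bound of Infanger and Glynn. For $z\in K\subseteq A$, put

$$C=\max_{x\in K}\left\{\|\pi^x-\pi^z\|+\frac{E_xg(X_T)}{t(x)}\right\}.\tag{5}$$

This depends only on $(K,g)$ and the rows in $A$.

To check that it is a valid bound, take $P'\in\mathcal P(A)$ and let $\Gamma$ be the first visit to $K$ after $T$. Since $K$ is finite, there is a law $\nu$ on $K$ such that $X_0\sim\nu$ implies $X_\Gamma\sim\nu$ under $P'$. The expected occupation measure of $[0,\Gamma)$ is then invariant for $P'$. It equals $\sum_x\nu(x)t(x)\pi^x$ plus a nonnegative measure of mass at most $\sum_x\nu(x)E_xg(X_T)$. Normalizing it gives $\pi'$, so

$$\|\pi'-\pi^z\|\le\frac{\sum_x\nu(x)\big[t(x)\|\pi^x-\pi^z\|+E_xg(X_T)\big]}{\sum_x\nu(x)t(x)}\le C.$$

Thus returning $(\pi^z,C)$ is a certified method.

We now estimate $C$. Suppose that $\gamma>0$ and that the set $\bar A$, consisting of $A$ and its one-step successors, is finite. Put

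$$q=\pi(A^c),\qquad p=\min_{y\in\bar A}\pi(y),\qquad t_0=\frac{1+\log(1/p)}{\gamma}.$$

Let $K_0\subseteq A$ satisfy $32q\le\gamma\pi(K_0)$, so that $q\le1/16$. Choose

$$K=\{x\in K_0:t(x)\ge1/(8q)\},\qquad g=g_K.\tag{6}$$

First, $K$ retains half the mass of $K_0$. Stationarity gives $P_\pi(T<n)\le nq$, so

$$\pi t\ge\sum_{n\ge1}(1-nq)^+\ge\frac{(1-q)^2}{2q}\ge\frac1{4q}.\tag{7}$$

Since $t=0$ off $A$ and $(I-P)t=1$ on $A$, we have $\mathcal E(t)=\pi t$. Chebyshev's inequality yields

$$\pi\{t<\pi t/2\}\le\frac{4}{\gamma\,\pi t}\le\frac{16q}{\gamma}.$$

Hence $\pi(K)\ge\pi(K_0)/2$.

Second, each $\pi^x$ with $x\in K$ is close to $\pi$. For $F\subseteq S$, let $f=\mathbf 1_F-\pi(F)$ and $f_s=e^{s(P-I)}f$. Because $\frac{d}{ds}\|f_s\|_2^2=-2\mathcal E(f_s)\le-2\gamma\|f_s\|_2^2$, we have $|f_s|\le\min(1,e^{-\gamma s}/\sqrt p)$ on $\bar A$. So $u=\int_0^\infty f_s\,ds$ solves $(I-P)u=f$ and satisfies $|u|\le t_0$ on $\bar A$. Optional stopping gives

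$$t(x)\big(\pi^x(F)-\pi(F)\big)=u(x)-E_xu(X_T).$$

Therefore $\|\pi^x-\pi\|\le16t_0q$ for $x\in K$.

Third, we bound $g_K$. Let $\phi_s(y)$ be the probability that the continuous-time chain with generator $P-I$, started at $y$, avoids $K$ during $[0,s]$. As $\phi_s$ vanishes on $K$, Cauchy–Schwarz gives $\operatorname{Var}\phi_s\ge\pi(K)\|\phi_s\|_2^2$. Thus

$$\frac{d}{ds}\|\phi_s\|_2^2=-2\mathcal E(\phi_s)\le-2\gamma\pi(K)\|\phi_s\|_2^2.$$

Integrating as before, we find that for any nonempty $K\subseteq A$,

$$g_K(y)=\int_0^\infty\phi_s(y)\,ds\le\frac{t_0}{\pi(K)},\qquad y\in\bar A\setminus K.\tag{8}$$

Substituting the three estimates into (5) gives $C\le32t_0q+16t_0q/\pi(K_0)$, and hence the following theorem.

**Theorem 3.** *Suppose that $\gamma>0$, that $\bar A$ is finite, and that $K_0\subseteq A$ satisfies $32\pi(A^c)\le\gamma\pi(K_0)$. For the Lyapunov pair (6) and every $z\in K$,*

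$$\|\pi-\pi^z\|\le C\le48\,t_0\,\frac{\pi(A^c)}{\pi(K_0)}.$$

**Remark 3.** For a single reward $0\le r\le1$, the same argument bounds $|\pi r-\pi^zr|$ by (5) with $|\pi^xr-\pi^zr|$ in place of $\|\pi^x-\pi^z\|$. That version takes three linear solves with the restriction of $I-P$ to $A$, and no linear program.

## 3. Queues in Series

Consider $d$ exponential single-server stations in series, with Poisson arrivals of rate 1 and service rates $1/\rho_i$, where $\rho_i\le\bar\rho<1$. Let $e_1,\dots,e_d$ be the unit vectors, put $e_0=e_{d+1}=0$, and let $\Lambda=1+\sum_i1/\rho_i$. The uniformized chain on $S=\mathbb Z_+^d$ has transitions

$$P(x,x+e_1)=\frac1\Lambda,\qquad P(x,x-e_i+e_{i+1})=\frac1{\rho_i\Lambda}\quad\text{if }x_i>0,$$

and otherwise stays at $x$. Its stationary distribution is $\pi(x)=\prod_i(1-\rho_i)\rho_i^{x_i}$. We write $|x|=\sum_ix_i$.

We first bound $\gamma$. Let $\xi$ take the value $n\ge0$ with probability $(1-\rho)\rho^n$, and put $\nabla f(n)=f(n+1)-f(n)$. In the identity

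$$f(\xi)-f(0)=\sum_{j\ge1}\nabla f(\xi-j)\mathbf 1\{\xi\ge j\},$$

the $j$th term has $L^2$ norm $\rho^{j/2}\|\nabla f(\xi)\|_2$. So $\operatorname{Var}f(\xi)\le(1-\sqrt\rho)^{-2}\|\nabla f(\xi)\|_2^2$.

For the network, $\pi(x+e_i)=\rho_i\pi(x)$ gives

$$2\Lambda\,\mathcal E(f)=\sum_{i=0}^d\|f(\cdot+e_{i+1})-f(\cdot+e_i)\|_2^2.$$

Telescoping and Cauchy–Schwarz give $\|f(\cdot+e_i)-f\|_2^2\le2\Lambda d\,\mathcal E(f)$. By subadditivity of the variance over independent coordinates,

$$\gamma\ge\frac{(1-\sqrt{\bar\rho})^2}{2\Lambda d^2}.\tag{9}$$

We also note that driving two copies by the same arrivals and potential services preserves the coordinatewise order. If $A$ is a decreasing set, it follows that $t(0)=\max_xt(x)$. By (7), the set $K$ in (6) then contains $0$ whenever $K_0$ does.

**1. Equal loads.** Fix $\rho_i=\rho\in(0,1)$. For $m\ge0$, define

$$h(m)=(1+m)\log(1+m)-m\log m,\qquad J(m)=m\log\frac1\rho+\log\frac1{1-\rho}-h(m).$$

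The function $h$ is increasing. The function $J$ is strictly convex, tends to infinity, and has its minimum value $0$ at the mean queue length $m_0=\rho/(1-\rho)$. The entropy of one queue is $H=h(m_0)$.

For $0\le k\le H$, define $m_-(k)\le m_0\le m_+(k)$ and $\psi(k)$ by

$$h(m_-(k))=k,\qquad J(m_+(k))=J(m_-(k)),\qquad \psi(k)=h(m_+(k)).$$

Then $\psi$ is continuous and strictly decreasing, with $\psi(H)=H$.

**Theorem 4.** *Fix $\rho\in(0,1)$, $k\in[0,H]$ and $a>0$. Let $d\to\infty$, and consider truncation sets with $|A|\le e^{ad}$.*

*(i) If $a<\psi(0)$, then $R\to\infty$ for every choice of $A$, $z$ and Lyapunov pair with $z\in K\subseteq A$. If $a>\psi(0)$, some choice gives $R\to0$.*

*(ii) If $a<\psi(k)$, then $D(A)\to1$ for every $A$ and every Lyapunov pair with $|K|\le e^{kd}$. If $a<H$, this holds with no restriction on $K$.*

*(iii) If $a>\psi(k)$, there are a set $A$ and a Lyapunov pair, with $0\in K\subseteq A$ and $|K|\le e^{kd}$, such that $\|\pi-\pi^0\|\le C\to0$.*

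*(iv) We have $H<\psi(0)<eH$, and $\psi(0)/H\to e$ as $\rho\downarrow0$.*

*Proof.* Let $S(m)=\{x:|x|\le md\}$. Since $\pi(x)$ decreases with $|x|$, no set of at most $|S(m)|$ states has greater probability than $S(m)$. Standard binomial estimates give

$$e^{dh(m)-o(d)}\le|S(m)|=\binom{\lfloor md\rfloor+d}{d}\le e^{dh(m)}.$$

Cramér's theorem gives

$$\pi(S(m))=e^{-dJ(m)+o(d)}\quad(m\le m_0),\qquad \pi(S(m)^c)=e^{-dJ(m)+o(d)}\quad(m\ge m_0).$$

By (9), $1/\gamma=O(d^3)$.

(i) If $a<\psi(0)$, choose $m\in(m_0,m_+(0))$ with $h(m)>a$. Then $\pi(A^c)\ge e^{-dJ(m)+o(d)}$, while $\pi(z)\le\pi(0)=e^{-dJ(0)}$. Since $J(m)<J(0)$, Theorem 1 gives $R\to\infty$.

If $a>\psi(0)$, choose $m>m_+(0)$ with $h(m)<a$. Apply the second part of Theorem 1 with $A=S(m)$ and $z=0$.

(ii) If $K\not\subseteq A$, Theorem 2(a) gives $D(A)\ge1-\pi(0)\to1$. So suppose that $K\subseteq A$, and assume first that $k<H$. Choose

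$$m_-(k)<m_1<m_0<m_2<m_3<m_+(k)$$

with $h(m_3)>a$ and $J(m_1)>J(m_3)$. This is possible by continuity, taking $m_3$ first.

Put $A'=A\cup S(m_2)$. For large $d$, we have $|K|\le|S(m_1)|$ and $|A'|\le|S(m_3)|$. Hence $\pi(K)/(\gamma\pi(A'^c))\to0$, and $\varepsilon(K,A')\to1$ by Proposition 1. Also $\pi(A'^c)\to0$. Theorem 2(b) now gives $D(A)\ge D(A')\to1$.

If $a<H$, then $K\subseteq A$ implies $|K|\le e^{ad}$, and the case just proved applies with $k=a$. This also covers $k=H$.

(iii) Choose $m>m_+(k)$ with $h(m)<a$, and take $A=S(m)$ and $K_0=S(m_-(k))$. The ratio $\pi(A^c)/\pi(K_0)$ is exponentially small, and $t_0=O(d^4)$. Apply Theorem 3 with $z=0$.

(iv) The first inequality holds because $\psi$ is strictly decreasing. Put $\ell=\log(1/\rho)=h'(m_0)$. The number $m_*=m_+(0)$ is the positive root of $h(m)=\ell m$, so $\psi(0)=\ell m_*$.

With $u=m/(1+m)$ and the increasing function $\chi(u)=-u^{-1}\log(1-u)$, we have

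$$\frac{h(m)}{mh'(m)}=1+\frac{\chi(u)}{\chi(1-u)}.$$

This increases with $m$. Let $\sigma>1$ be its value at $m_0$, so that $H=\sigma\ell m_0$. Then $d\log h/d\log m\le1/\sigma$ for $m\ge m_0$. Since $1+\log\sigma<\sigma$,

$$h(e\sigma m_0)\le(e\sigma)^{1/\sigma}H<eH=\ell\,e\sigma m_0.$$

Concavity of $h$ gives $m_*<e\sigma m_0$, and so $\psi(0)<eH$.

Finally, $h(m)/m=1+\log(1/m)+O(m)$ as $m\downarrow0$. Thus $m_*\sim e\rho$ as $\rho\downarrow0$, whereas $H\sim\rho\ell$. ∎

Taking $k=H$ in (iii) shows that the approximation $\pi^0$ is accurate, and can be certified, with $N=e^{(H+o(1))d}$ states. The regenerative bound for that same approximation needs $N^{\psi(0)/H+o(1)}$ states. Table 1 evaluates the exponents.

| $\rho$ | $H$ | $\psi(0)$ | $\psi(0)/H$ |
|---|---|---|---|
| 0.01 | 0.0566 | 0.1269 | 2.24 |
| 0.1 | 0.361 | 0.722 | 2.00 |
| 0.5 | 1.386 | 2.359 | 1.70 |
| 0.9 | 3.251 | 4.838 | 1.49 |

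*Table 1. Exponents for the best certified method ($H$) and for the regenerative bound ($\psi(0)$).*

**2. Unequal loads.** The power in Theorem 4(iv) is bounded because the loads are equal. Take $d=n+n^2$ stations in any order. Let $n$ of them have load $1/2$, and let the other $n^2$ have the light load $\rho'=1/(n\log n)$.

**Theorem 5.** *For this line, as $n\to\infty$, there are a Lyapunov pair and a set $A$ with $\log|A|=O(n)$ such that $\|\pi-\pi^0\|\le C\to0$. However, $R\to\infty$ for every choice of $A$, $z$ and Lyapunov pair with $z\in K\subseteq A$ and*

$$\log|A|\le\frac{n\log n}{5\log\log n}.$$

*Proof.* By (9), $1/\gamma$ is bounded by a polynomial in $n$. Let $U$ count the customers at the stations of load $1/2$, and let $V$ count those at the light stations. For the first claim take

$$A=K_0=\{U\le2n,\ V\le2n/\log n\}.$$

Then $|A|\le2^{3n}(n^2+1)^{2n/\log n}=e^{O(n)}$ and $\log(1/p)=O(n)$. Under $\pi$, the variable $U$ exceeds $2n$ with exponentially small probability, and the mean of $2^V$ is $e^{(1+o(1))n/\log n}$. Since $2\log2>1$, Markov's inequality gives $\pi(A^c)\le e^{-\Omega(n/\log n)}$. Theorem 3 now yields $C\to0$.

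For the second claim put $j=\lfloor n/(4\log\log n)\rfloor$, so that $|A|\le n^j/2$ for large $n$. There are at least $(n^2/j)^j\ge n^j$ arrangements of $j$ customers at the light stations. Each has marginal probability $(1-\rho')^{n^2}\rho'^{\,j}$, and at least $n^j/2$ of them occur in no state of $A$. Hence

$$\pi(A^c)\ge\tfrac12(\log n)^{-j}(1-\rho')^{n^2}\ge e^{-n/4-o(n)}.$$

Since $\pi(z)\le2^{-n}$, Theorem 1 gives $R\to\infty$. ∎

**3. Quadratic Lyapunov functions.** Theorem 4(ii) shows that a small $K$ forces a large $A$. By Theorem 2(a), a large $K$ does so too. We now return to a common fixed load $\rho$ and determine how small $K$ can be when $g$ has degree at most two, as in the examples of Glynn and Zheng. Implied constants may depend on $\rho$.

**Theorem 6.** *Let $k_d$ be the least value of $|K|$ over Lyapunov pairs in which $g$ is a polynomial of degree at most two. As $d\to\infty$,*

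$$\log k_d=\frac\rho2\log\Big(\frac1{1-\rho}\Big)\,d^2+O(d^{3/2}).$$

*A certified method that is given such a pair and reads fewer than $k_d$ rows reports $\Delta\ge(1-(1-\rho)^d)/2$. Conversely, some such pair gives $R\to0$ with $\log|A|=O(d^2)$.*

*Proof.* The assertion about certified methods follows from Theorem 2(a). Steps 1–3 prove the lower bound on $k_d$, and Steps 4–5 prove the upper bounds.

*Step 1: the drift.* Write $g(x)=\frac12x^\top Mx+(\text{affine terms})$ with $M$ symmetric, and regard $g$ as a polynomial on all of $S$. Put $Q=(\rho+d)(P-I)$, the generator with arrival rate $\rho$ and unit service rates. Let $F=\{x:Qg(x)\ge0\}$. By (3), every point of $F$ lies in $K$ or has a successor in $K$. Therefore

$$|F|\le(d+2)|K|<\infty.\tag{10}$$

Set $M_{d+1,j}=0$ and $N_{ij}=M_{ij}-M_{i+1,j}$, so that $\sum_iN_{ij}=M_{1j}$. Let $b_i=\mathbf 1\{x_i>0\}$. Direct expansion gives

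$$Qg(x)=\alpha(b)-\sum_js_j(b)x_j,\qquad s_j(b)=\sum_i(b_i-\rho)N_{ij}.\tag{11}$$

Here $\alpha$ is affine in $b$. At $b=(\rho,\dots,\rho)$ the contribution of the linear part of $g$ telescopes to zero, leaving $\alpha(\rho,\dots,\rho)=\rho\sum_jN_{jj}$.

*Step 2: geometric decay.* If $b\in\{0,1\}^d$ has $b_j=1$, then $s_j(b)\ge0$. Otherwise $F$ would contain $b+ne_j$ for all large $n$. Take $b_i=0$ exactly when $i\ne j$ and $N_{ij}>0$. This gives

$$\sum_{i\ne j}N_{ij}^+\le(1-\rho)M_{1j},\qquad\text{and hence}\qquad N_{jj}\ge\rho M_{1j}\ge0.\tag{12}$$

Let $u_j=M_{j+1,j}=\sum_{i>j}N_{ij}$. By (12), $u_j\le(1-\rho)M_{1j}$. For $j\ge2$, symmetry of $M$ and (12) give

$$u_{j-1}-u_j=M_{1j}-\sum_{i\notin\{j-1,j\}}N_{ij}\ge\rho M_{1j}.\tag{13}$$

These two inequalities imply $u_j\le(1-\rho)u_{j-1}$. Also $u_j\ge u_d=0$. Consequently

$$\rho M_{1j}\le u_{j-1}-u_j\le(1-\rho)^{j-1}M_{11},\qquad j\ge2.$$

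Define $\omega_j=N_{j-1,j}^++\sum_{i\notin\{j-1,j\}}|N_{ij}|$ for $j\ge2$. Using $|y|=2y^+-y$ with (12) and (13), we get

$$\omega_j\le(1-2\rho)M_{1j}+u_{j-1}-u_j\le\rho^{-1}(1-\rho)^{j-1}M_{11}.\tag{14}$$

In particular, whenever $b_{j-1}=b_j=1$,

$$s_j(b)\le M_{1j}+\omega_j\le2\rho^{-1}(1-\rho)^{j-1}M_{11}.\tag{15}$$

*Step 3: a face on which $F$ is large.* The linear part of $g$ can make the drift negative on any one chosen face, so we average over faces. Fix $j_0\ge1$ with $(1-\rho)^{j_0}\le\rho^5/2$, and let $L=\lceil\sqrt d\,\rceil$. Let $b_1,\dots,b_{j_0}$ be independent Bernoulli$(\rho)$ variables. For $j>j_0$, set $b_j=1$ exactly when the fractional part of $Y+j/L$ is less than $\rho$, where $Y$ is an independent uniform variable on $[0,1]$.

Every $b_j$ has mean $\rho$. For $j>j_0+1$, we have $E(b_{j-1}b_j)\ge\rho-1/L$. So all adjacent covariances are nonnegative for large $d$. Regard $b$ as a state. By (11), (12) and (14),

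$$\begin{aligned}
E\,Qg(b)&=\rho^2\sum_jN_{jj}-\sum_{j>j_0}\sum_{i\ne j}\operatorname{Cov}(b_i,b_j)N_{ij}\\
&\ge\rho^3M_{11}-\sum_{j>j_0}\omega_j\ \ge\ \tfrac12\rho^3M_{11}.
\end{aligned}$$

Fix a realization with $Qg(b)\ge\rho^3M_{11}/2$, and let $B=\{j\ge2:b_{j-1}=b_j=1\}$. By (11) and (15), $F$ contains $b+\sum_{j\in B}y_je_j$ for all integers

$$0\le y_j\le\frac{\rho^4}{4d}(1-\rho)^{-(j-1)}.$$

Therefore

$$\log|F|\ge\log\Big(\frac1{1-\rho}\Big)\sum_{j\in B}(j-1)-d\log\frac{4d}{\rho^4}.$$

For every value of $Y$, each block of $L$ consecutive indices in $\{j_0+2,\dots,d\}$ contains at least $\rho L-2$ elements of $B$. Thus $\sum_{j\in B}(j-1)\ge\rho d^2/2-O(d^{3/2})$. With (10), this proves the lower bound on $k_d$.

*Step 4: a matching Lyapunov pair.* For $d\ge2$, put $W_i=x_1+\dots+x_i$ and $\theta=(1-\rho)(1-1/d)$. Define

$$g(x)=(\rho+d)\sum_{i=1}^d\big(\theta^iW_i^2+iW_i\big).$$

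We have $QW_i=\rho-b_i$ and $Q(W_i^2)=2W_i(\rho-b_i)+\rho+b_i$. If $x_j>0$, then

$$\sum_{i\ge j}\theta^i(b_i-\rho)\ge\theta^j\Big(1-\frac\rho{1-\theta}\Big)\ge\frac{(1-\rho)^{j+1}}{4d}.$$

It follows that

$$Pg(x)-g(x)\le-\frac1{2d}\sum_j(1-\rho)^{j+1}x_j+\frac2\rho+\sum_ii(\rho-b_i).$$

Take $K=\{Pg-g>-1\}$, which contains $0$. Every $x\in K$ satisfies

$$\sum_iib_i\le\rho d^2/2+O(d),\qquad x_j\le O(d^3)(1-\rho)^{-j}.$$

Counting the states for each of the $2^d$ patterns $b$ gives

$$\log|K|\le\frac\rho2\log\Big(\frac1{1-\rho}\Big)d^2+O(d\log d).$$

*Step 5: the regenerative bound for this pair.* For large $d$, the set $K$ lies in $\{|x|\le n\}$, where $n=\lceil d^5(1-\rho)^{-d}\rceil$. Take $z=0$ and $A=\{|x|\le4n\}$, so that $\log|A|=O(d^2)$. Markov's inequality applied to $\rho^{-3|x|/4}$ gives $\pi(A^c)\le e^{O(d)}\rho^{3n}$.

Apply Proposition 1 to $P^*$ and the set $\{0\}$. The identity $\varepsilon=\pi\varphi$ from its proof gives

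$$\sum_{x\ne0}\pi(x)P_x(T<\tau(0))\le e^{O(d)}\rho^{3n/2}.$$

Since $\pi(x)\ge(1-\rho)^d\rho^n$ for $|x|\le n$, we obtain $P_x(T<\tau(0))\le e^{O(d)}\rho^{n/2}$ for $0<|x|\le n$. Conditioning on the first step extends this to $x=0$. So $1-\beta$ and $1-\delta$ are at most $e^{O(d)}\rho^{n/2}$.

Also $g(X_T)\le e^{O(d)}$ from any starting state in $A$, and (8) gives $E_x\tau(0)\le e^{O(d)}$ for $x\in K\setminus\{0\}$. By (4),

$$\kappa_+-\kappa_-\le e^{O(d)}\rho^{n/2}\to0.$$

Since $\kappa_-\ge1$, we conclude that $R\to0$. ∎

**Remark 4.** The restriction to degree two is essential. For the cubic $g=\sum_jW_jx_j^2$, direct expansion gives $Q(W_jx_j^2)\le-(1-\rho)x_j^2+4W_j$ for $j\ge2$, and $Q(x_1^3)\le-(1-\rho)x_1^2+6x_1+1$. Hence

$$Qg(x)\le-(1-\rho)|x|^2/d+6d|x|+1.$$

One may therefore take $K=\{|x|\le8d^2/(1-\rho)\}$, which has $e^{O(d\log d)}$ states. We do not know whether a polynomial of bounded degree can achieve $|K|=e^{O(d)}$.

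## References

Aldous D, Fill JA (2002) *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Courtois PJ, Semal P (1984) Bounds for the positive eigenvectors of nonnegative matrices and for their approximations by decomposition. *Journal of the ACM* 31.

Csiszár I, Körner J (2011) *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press.

Dayar T, Hermanns H, Spieler D, Wolf V (2011) Bounding the equilibrium distribution of Markov population models. *Numerical Linear Algebra with Applications* 18.

Gaudillière A, Landim C (2014) A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields* 158.

Glynn PW, Zheng Z (2025) A regeneration-based a posteriori error bound for a Markov chain stationary distribution truncation algorithm. arXiv:2505.03157.

Humes C, Ou J, Kumar PR (1997) The delay of open Markovian queueing networks: Uniform functional bounds, heavy traffic pole multiplicities, and stability. *Mathematics of Operations Research* 22.

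Infanger A, Glynn PW (2022) A new truncation algorithm for Markov chain equilibrium distributions with computable error bounds. arXiv:2208.14406.

Kumar PR, Meyn SP (1995) Stability of queueing networks and scheduling policies. *IEEE Transactions on Automatic Control* 40.

Kuntz J, Thomas P, Stan GB, Barahona M (2019) Bounding the stationary distributions of the chemical master equation via mathematical programming. *Journal of Chemical Physics* 151.

Kuntz J, Thomas P, Stan GB, Barahona M (2021) Stationary distributions of continuous-time Markov chains: A review of theory and truncation-based approximations. *SIAM Review* 63.

Seneta E (1967) Finite approximations to infinite non-negative matrices. *Proceedings of the Cambridge Philosophical Society* 63.

Tweedie RL (1998) Truncation approximations of invariant measures for Markov chains. *Journal of Applied Probability* 35.

Wolf D (1980) Approximation of the invariant probability measure of an infinite stochastic matrix. *Advances in Applied Probability* 12.
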